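# Extending Finitely Many Revisions to an AGM Operator Is Highly Undecidable for Linear Inequalities and NEXPTIME-Hard for Horn Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

In every monotonic logic, AGM base revision can be represented by preference relations that need not be transitive. We ask whether this representation can be used effectively: given finitely many revisions of a base, does some AGM operator perform them? In logics with disjunction, polynomially many entailment and consistency tests answer this question. For conjunctions of rational linear inequalities, with no bound on the number of variables, we show that it is $\Sigma^1_1$-complete. Some finite sets of such revisions are performed by an AGM operator, but by no computable or even hyperarithmetical one. For propositional Horn logic, the question is NEXPTIME-hard.

## 1 Introduction

An agent that learns must sometimes give up what it believed. The standard account of how to do so rationally is the set of postulates of Alchourrón, Gärdenfors, and Makinson (AGM) [2]. For propositional logic, Katsuno and Mendelzon [16] showed that these postulates describe minimization along a total preorder of worlds. This makes the postulates usable. To check that some intended revisions are rational, one tries to rank their outcomes. If this succeeds, the ranking yields an operator that can be implemented.

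Many logics used in knowledge representation lack disjunction, and there the correspondence can fail. In Horn logic, for instance, AGM operators may have cyclic preferences [8]. One response is to add a postulate scheme that forbids cycles [8, 9]. Falakh, Rudolph, and Sauerwald [11, 12] instead keep the postulates unchanged. They represent the AGM operators of any monotonic logic by total, possibly non-transitive relations, and they propose concrete realizations as future work. However, their conditions on relations quantify over all bases, and do not say how to find a relation that fits given requirements.

In this paper, we study that task in its simplest form. A *specification* lists the intended results of finitely many revisions of one base. It is *realizable* if some AGM operator produces these results. We show that realizability can be far harder than reasoning in the underlying logic. Throughout, the number of variables or atoms is part of the input.

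Our main contributions are as follows:

- For conjunctions of rational linear inequalities, where entailment takes polynomial time, realizability is $\Sigma^1_1$-complete. Some realizable specifications admit no hyperarithmetical operator or preference relation. No effective calculus derives exactly the AGM consequences of specifications in this logic.
- For propositional Horn logic, realizability is NEXPTIME-hard, and so lies outside NP unconditionally.
- Both lower bounds hold for *separated* specifications, in which any two of the results and the initial base are equivalent or contradict each other. For these, realizability by total preorders takes polynomial time in both logics. The hardness is thus due to non-transitivity.
- For ontology languages, realizability takes polynomial time in $\mathcal{EL}_\bot$ with an infinite supply of names, and becomes NEXPTIME-hard once nominals are added.

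## 2 Preliminaries

We work in the setting of [11]. A *logic* consists of a set of sentences, a collection $\Omega$ of worlds, and a satisfaction relation. A *base* is a finite set $\Gamma$ of sentences, and $[\![\Gamma]\!]$ is its set of models. Consistency, entailment $\models$, and equivalence $\equiv$ are defined through models. An *AGM operator* is a binary operation $\circ$ on bases such that:

- **(G1)** $\mathcal K\circ\Gamma\models\Gamma$.
- **(G2)** If $\mathcal K\cup\Gamma$ is consistent, then $\mathcal K\circ\Gamma\equiv\mathcal K\cup\Gamma$.
- **(G3)** If $\Gamma$ is consistent, so is $\mathcal K\circ\Gamma$.
- **(G4)** If $\mathcal K\equiv\mathcal K'$ and $\Gamma\equiv\Gamma'$, then $\mathcal K\circ\Gamma\equiv\mathcal K'\circ\Gamma'$.
- **(G5)** $(\mathcal K\circ\Gamma)\cup\Gamma'\models\mathcal K\circ(\Gamma\cup\Gamma')$.
- **(G6)** If $(\mathcal K\circ\Gamma)\cup\Gamma'$ is consistent, then it is entailed by $\mathcal K\circ(\Gamma\cup\Gamma')$.

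It is *total preorder representable* if each $\mathcal K$ has a total preorder $\preceq_{\mathcal K}$ on $\Omega$ with $[\![\mathcal K\circ\Gamma]\!]=\min([\![\Gamma]\!],\preceq_{\mathcal K})$ for all $\Gamma$.

Sets of the form $[\![\Gamma]\!]$ are *definable*, and $\mathcal D$ is the family of non-empty definable sets. Two sets *meet* if they intersect. A logic is *disjunctive* if the union of two definable sets is always definable.

The logic $\mathsf{Lin}_d$ has worlds $\mathbb Q^d$ and sentences $a\cdot x\le b$ with rational coefficients. The logic $\mathsf{Horn}_d$ has as sentences the clauses over $d$ atoms with at most one positive literal. We omit $d$ when it is part of the input. In both logics, consistency and entailment are decidable in polynomial time.

**Definition 1 (specification, realizable, separated).** A *specification* consists of a consistent base $\mathcal K$ and pairs of bases $(\Gamma_i,\Delta_i)$, $1\le i\le n$, where $\Delta_i$ is consistent and entails $\Gamma_i$. An AGM operator *realizes* it if $\mathcal K\circ\Gamma_i\equiv\Delta_i$ for all $i$. It is *realizable* if such an operator exists.

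We call $I_i=[\![\Gamma_i]\!]$ the *inputs* and $R_i=[\![\Delta_i]\!]$ the *results*, and write the pairs as $I_i\mapsto R_i$. We also put $I_0=\Omega$ and $R_0=[\![\mathcal K]\!]$. The specification is *separated* if any two of $R_0,\dots,R_n$ are equal or disjoint.

For a fixed $\mathcal K$, the postulates amount to Arrow's choice axiom [3].

**Definition 2 (selection).** A *selection* is a map $\gamma:\mathcal D\to\mathcal D$ with $\gamma(P)\subseteq P$ such that, for all $P,Q\in\mathcal D$,

$$\text{if } Q\subseteq P \text{ and } Q \text{ meets } \gamma(P),\text{ then } \gamma(Q)=Q\cap\gamma(P).\tag{Her}$$

It *fits* a specification if $\gamma(I_i)=R_i$ for $0\le i\le n$. A world $\omega$ *beats* $\omega'$ if $\omega\in\gamma(P)$ and $\omega'\in P\setminus\gamma(P)$ for some $P\in\mathcal D$.

**Lemma 1 (selections).** *A specification is realizable iff some selection fits it.*

*Proof.* Given $\circ$, put $\gamma([\![\Gamma]\!])=[\![\mathcal K\circ\Gamma]\!]$. By (G1), (G3), and (G4), this is a well-defined non-empty subset of $[\![\Gamma]\!]$. Postulates (G5) and (G6) give (Her), and (G2) gives $\gamma(I_0)=R_0$.

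Conversely, use the fitting selection for all $\mathcal K'\equiv\mathcal K$. For any other $\mathcal K'$, use the selection that returns $P\cap[\![\mathcal K']\!]$ if this is non-empty, and $P$ otherwise. For consistent $\Gamma$, let $\mathcal K'\circ\Gamma$ be a base defining the set selected from $[\![\Gamma]\!]$. For inconsistent $\Gamma$, let it be $\Gamma$. Then (G1), (G3), and (G4) are immediate, (Her) gives (G5) and (G6), and (Her) with $P=\Omega$ gives (G2). ∎

**Lemma 2 (overlap).** *Let $\gamma$ be a selection and $P,I\in\mathcal D$.*

*(a) If $P$ meets $\gamma(I)$ and $I$ meets $\gamma(P)$, then $I\cap\gamma(P)=P\cap\gamma(I)$.*

*(b) $\gamma(P)$ consists of the worlds of $P$ that no world of $P$ beats.*

*Proof.* (a) Both sets equal $\gamma(P\cap I)$ by (Her).

(b) Unselected worlds of $P$ are beaten by selected ones. Suppose $\omega\in P$ beats $\omega'\in\gamma(P)$, as witnessed by $I$. Then (a) gives $\omega'\in\gamma(I)$, a contradiction. ∎

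A set of natural numbers is $\Sigma^1_1$ if it is defined by an existential function quantifier followed by an arithmetical condition. Complements of such sets are $\Pi^1_1$, and sets in both classes are *hyperarithmetical*. These notions apply to operators and relations through codes of their graphs. The hyperarithmetical sets include all sets computable from finitely many iterations of the halting problem.

## 3 Realizability with Total Preorders

We first record what happens in the classical situation. The criterion is Richter's congruence axiom [20], and the argument for union-closed domains goes back to Hansson [14].

For $0\le i,j\le n$, draw an arc $j\to i$ if $R_j$ meets $I_i$. Call the specification *congruent* if $R_j\cap I_i\subseteq R_i$ whenever $i$ and $j$ lie in the same strongly connected component.

**Proposition 3.** *(a) In a disjunctive logic, a specification is realizable iff it is congruent.*

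*(b) In any logic, a separated specification is realized by a total preorder representable AGM operator iff it is congruent.*

*Proof.* Assume congruence. List the components as $J_1,\dots,J_m$ so that no arc leads to a later component, and put $T_k=\bigcup_{i\in J_k}R_i$. In case (a), $T_k$ is definable by disjunction. In case (b), results joined by an arc within a component meet and so coincide, and $T_k$ is again definable.

Rank each world by the first $T_k$ containing it, and put all remaining worlds last. Minimizing the rank is a selection. For $i\in J_k$, the set $I_i$ misses $T_1,\dots,T_{k-1}$, and $I_i\cap T_k=R_i$. So the selection fits, and the operator from Lemma 1 is total preorder representable.

For necessity in (a), let $\gamma$ fit, let $J$ be a component, and put $P=\bigcup_{i\in J}I_i$. If $\gamma(P)$ meets $I_j$ with $j\in J$, then $\gamma(P)\cap I_j=R_j$ by Lemma 2(a). It then meets every $I_i$ with $j\to i$. Hence $\gamma(P)\cap I_i=R_i$ for all $i\in J$, which implies congruence.

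For necessity in (b), an arc $j\to i$ makes the worlds of $R_i$ at least as preferred as those of $R_j$. Within a component, all these worlds are therefore equally preferred. So the worlds of $R_j\cap I_i$ are minimal in $I_i$. ∎

Congruence takes polynomially many consistency and entailment tests. If these tests are decidable, the operator just constructed is computable. For example, realizability for linear inequalities *with* disjunction lies in $\mathrm P^{\mathrm{NP}}$.

## 4 The Approach

Without disjunction, a specification can be realizable without being congruent. To build operators for such specifications, we borrow a device from the treatment of critical loops in [11]: give priority to whatever lies outside the inputs. Call a world or a set *covered* if it lies within $I_1\cup\dots\cup I_n$.

**Lemma 4 (covering).** *Suppose $\Omega$ is countable, singletons are definable, and $[\![\mathcal K]\!]$ is a single uncovered world. Let $\gamma$ be defined on the covered members of $\mathcal D$ and satisfy the conditions of a selection there. If $\gamma(I_i)=R_i$ for $1\le i\le n$, the specification is realizable.*

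*Proof.* Enumerate the uncovered worlds, starting with the model of $\mathcal K$. From each $P\in\mathcal D$ that is not covered, select its first uncovered world. This world is also first in every subset of $P$ containing it, so (Her) holds. Now apply Lemma 1. ∎

**Example 1.** In $\mathsf{Lin}_2$, take a triangle with corners $a,b,c$, and let $\mathcal K$ define a point outside it. Specify $[a,b]\mapsto\{a\}$, $[b,c]\mapsto\{b\}$, and $[c,a]\mapsto\{c\}$. This is not congruent. But a covered convex set lies within one side. Select that side's designated corner if it is present, and the whole set otherwise. By Lemma 4, the specification is realizable.

Two effects limit the freedom of an operator. The first follows from Lemma 2(a).

**Observation 1.** *Let $\gamma$ fit. If $P\in\mathcal D$ lies in $\bigcup_{i\in J}I_i$ and meets $R_i$ for every $i\in J$, then $P\cap R_i\subseteq\gamma(P)$ for some $i\in J$.*

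Finitely many inputs can cover infinitely many triangles in this way, and each of these triangles then needs a best corner. We use this to express universal constraints.

**Observation 2.** *In Example 1, a fitting selection picks only interior points from the solid triangle.*

Indeed, every boundary point is beaten by a corner. The operator must thus commit to a point at positive distance from the sides, and no lower bound on this distance is prescribed. We use this to express existential constraints.

Both of our reductions pass through the following intermediate notion.

**Definition 3 (clause system).** A *clause system* over a set $X$ is a finite set of clauses

$$\ell_0(\pi_0(u))\vee\dots\vee\ell_{k-1}(\pi_{k-1}(u)),$$

where each *literal* $\ell_j$ is a unary predicate or its negation, and $\pi_j:X\to X$. A *solution* interprets the predicates on $X$ so that every clause holds for every $u\in X$.

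We write $\bar\ell$ for the complement of $\ell$. We assume that $k\ge2$ and that no predicate occurs twice in a clause. Both can be arranged by introducing synonyms $f'$ for predicates $f$, with clauses $\neg f(u)\vee f'(u)$ and $f(u)\vee\neg f'(u)$.

## 5 The Undecidability Theorem

We can now state our main result.

**Theorem 5.** *Realizability in $\mathsf{Lin}$ is $\Sigma^1_1$-complete, even for separated specifications.*

Membership is immediate. Realizability asserts that some function on codes of bases satisfies a universally quantified decidable condition.

For hardness, we reduce from the *recurring tiling problem*, which is $\Sigma^1_1$-complete [15]. An instance is a finite set $\Theta$ of tiles, horizontal and vertical compatibility relations, and a tile $\theta_0$. It asks for a compatible tiling of $\mathbb N^2$ with $\theta_0$ at $(0,m)$ for infinitely many $m$.

We first translate tilings into orientations of an infinite graph. We then turn this graph into a finite specification and prove the two directions of the reduction.

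### 5.1 From Tilings to Orientations

Let $X=([0,1]\cap\mathbb Q)^2$, and let $(2^{-m},2^{-n})$ stand for the cell $(m,n)$. Use predicates $\mathit{grid}$, $g$, and one for each tile. The clauses, in the variable $u=(x,z)$, are:

- $\mathit{grid}(1,1)$, $\ \mathit{grid}(x,z)\to\mathit{grid}(x/2,z)$, and $\mathit{grid}(x,z)\to\mathit{grid}(x,z/2)$;
- $\mathit{grid}(x,z)\to\bigvee_{\theta\in\Theta}\theta(x,z)$;
- $\neg\theta(x,z)\vee\neg\theta'(x/2,z)$ for horizontally incompatible $\theta,\theta'$;
- $\neg\theta(x,z)\vee\neg\theta'(x,z/2)$ for vertically incompatible $\theta,\theta'$;
- $\mathit{grid}(x,1)\to\neg g(x,1)$;
- $g(x,z/2)\to\theta_0(1,x)\vee g(x/2,z)$.

All maps $\pi_j$ occurring here are affine. Call a solution *eventual* if for every $x$ there is an $\varepsilon>0$ such that $g(x,z)$ holds whenever $0\le z\le\varepsilon$.

**Lemma 6 (tilings).** *If there is an eventual solution, there is a recurring tiling. If there is a recurring tiling, there is an eventual solution in which $g(x,z)$ holds whenever $x$ is not of the form $2^{-m}$.*

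*Proof.* In a solution, some tile is true at every cell, and all tiles true at neighbouring cells are compatible. Choose a true tile at each cell, preferring $\theta_0$. By the last two clauses and induction on $n$, the truth of $g(2^{-m},2^{-n})$ implies that $\theta_0$ occurs at some $(0,k)$ with $k\ge m$. So an eventual solution gives a recurring tiling.

Conversely, make $\mathit{grid}$ true exactly at the cells, and each tile true exactly where it is placed. Make $g$ false exactly at those $(2^{-m},2^{-n})$ for which $\theta_0$ occurs at no $(0,k)$ with $m\le k<m+n$. Only the last clause needs checking. If $g(x/2,z)$ is false, then $x=2^{-m}$ and $z=2^{-n}$, and $\theta_0$ is absent for $m+1\le k\le m+n$. If $\theta_0(1,x)$ is false too, then so is $g(x,z/2)$. By recurrence, $g(x,\cdot)$ is false at only finitely many points, all positive. So the solution is eventual. ∎

We now define a graph. Its *types* are the literals and, for each clause of length $k$, new types $t_0,\dots,t_{k-1}$, indexed modulo $k$. Its *nodes* are the pairs $(t,u)$ of a type and an *address* $u\in X$. For all literals, clauses, and addresses, we join:

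- **(E1)** $(\ell,u)$ with $(\bar\ell,u)$;
- **(E2)** $(t_i,u)$ with $(t_j,u)$, for $i\ne j$;
- **(E3)** $(\bar\ell_j,\pi_j(u))$ with $(t_{j+1},u)$;
- **(E4)** every node of type $s$ with every node of type $t$, where $(s,t)$ is $(\ell_j,t_{j+1})$ or $(t_j,\bar\ell_j)$.

We call the pairs $(s,t)$ in (E4) *fixed*. By our conventions on clauses, edges join different types, and each pair of types falls under at most one rule. For two given types, the pairs of adjacent addresses form a polytope.

An orientation $\lhd$ of the edges is *admissible* if it has no directed triangle and $(s,u)\lhd(t,v)$ holds for all fixed $(s,t)$ and all $u,v$. It is *uniform* if any two edges between the same two types that share a node run from the same type to the same type.

**Lemma 7 (orientations).** *For an admissible orientation, declaring $\ell(u)$ true iff $(\ell,u)\lhd(\bar\ell,u)$ gives a solution. Every solution arises in this way from a uniform admissible orientation.*

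*Proof.* Fix a clause and $u$. Abbreviate $(t_j,u)$ by $t_j$, and abbreviate the two literal nodes at $\pi_j(u)$ by $\ell_j$ and $\bar\ell_j$.

If the $j$-th literal is false, then $\bar\ell_j\lhd\ell_j\lhd t_{j+1}$, so $\bar\ell_j\lhd t_{j+1}$. With $t_j\lhd\bar\ell_j$, this gives $t_j\lhd t_{j+1}$. This cannot hold for every $j$, since a tournament without directed triangles is transitive. So the clause is true.

Conversely, take a solution and orient (E1) and (E4) as required. In (E3), let $\bar\ell_j\lhd t_{j+1}$ iff the $j$-th literal is false. In (E2), pick an index $i$ whose literal is true, and use the linear order $t_{i+1}\lhd t_{i+2}\lhd\dots\lhd t_i$. Then $t_j\lhd t_{j+1}$ whenever the $j$-th literal is false.

Apart from the triangles within (E2), every triangle has the form $\{\bar\ell_j,\ell_j,t_{j+1}\}$ or $\{t_j,\bar\ell_j,t_{j+1}\}$. If the $j$-th literal is true, $\bar\ell_j$ comes last in both. If it is false, the node listed first comes first in each. So the orientation is admissible.

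It is also uniform. The edges in (E1) and (E2) form matchings, and the direction in (E4) is constant. Two (E3)-edges between the same types that share a node have the same literal node, which determines their direction. ∎

### 5.2 From Orientations to Specifications

For each type $t$, take a variable $\lambda_t$, its *weight*, and a pair $y_t$ of variables. Take one further weight $\lambda_*$ and a triple $y_*$. Identify the node $(t,u)$ with the point where $\lambda_t=1$, $y_t=u$, and all other variables are $0$. Let $V_t$ be the set of nodes of type $t$. Define

$$S_t=\operatorname{conv}\{\text{barycentres of cliques that contain a node of type }t\}.$$

Single nodes count as cliques, and all convex hulls are taken over $\mathbb Q$.

Next, we add one triangle for each $x$. Let $\langle x,\alpha,\beta\rangle$ be the point with $\lambda_*=1$, $y_*=(x,\alpha,\beta)$, and all other variables $0$. Put

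$$W=\{\langle x,\alpha,\beta\rangle : 0\le x\le1,\ \alpha,\beta\ge0,\ \alpha+\beta\le1\}.$$

Let $A$, $B$, $C$ be the subsets of $W$ where $(\alpha,\beta)$ is $(1,0)$, $(0,1)$, $(0,0)$, respectively. Let $W'$ be the subset where $\alpha\ge\frac12$.

Write $q$ for the type $g$ and $p$ for the type $\bar g$. Define two convex sets of midpoints:

$$M_1=\{\tfrac12 w+\tfrac12(p,(x,z)) : w=\langle x,\alpha,\beta\rangle\in W,\ 0\le z\le\alpha\le\tfrac12\},$$

$$M_2=\{\tfrac12(p,u)+\tfrac12(q,u) : u\in X\}.$$

The base $\mathcal K$ defines the origin, and the specification consists of:

- **(S1)** $S_t\mapsto V_t$ for each type $t$;
- **(S2)** $\operatorname{conv}(V_s\cup V_t)\mapsto V_s$ for each fixed pair $(s,t)$;
- **(S3)** $\operatorname{conv}(A\cup B)\mapsto A$, $\ \operatorname{conv}(B\cup C)\mapsto B$, $\ \operatorname{conv}(C\cup A)\mapsto C$;
- **(S4)** $I_A\mapsto A$, where $I_A=\operatorname{conv}(W'\cup V_p)$;
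- **(S5)** $I_p\mapsto V_p$, where $I_p=\operatorname{conv}(V_p\cup M_1\cup M_2)$;
- **(S6)** $I_q\mapsto V_q$, where $I_q=\operatorname{conv}(V_q\cup W\cup M_1\cup M_2)$.

The barycentres of the cliques on a given set of types form a rational polytope. Each input is therefore the hull of finitely many rational polytopes, and a base defining it can be computed. The specification is separated. The origin is uncovered, because the weights sum to $1$ on every input.

### 5.3 From Operators to Tilings

**Proposition 8.** *If the specification is realizable, there is a recurring tiling.*

*Proof.* Let $\gamma$ be a fitting selection. We extract a solution and show that it is eventual.

*The solution.* Let $\sigma=\{v_1,\dots,v_r\}$ be a clique. A point $\sum_i\mu_iv_i$ of its hull with $\mu_1\ge\dots\ge\mu_r$ is a convex combination of the barycentres of $\{v_1\},\{v_1,v_2\},\dots,\sigma$. It thus lies in $S_t$, where $t$ is the type of $v_1$. By Observation 1, $\gamma(\operatorname{conv}\sigma)$ contains a node of $\sigma$.

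In particular, $\gamma([v,v'])$ contains an endpoint for every edge $\{v,v'\}$. It cannot contain both, since it is convex and $v$ beats the midpoint by (S1). Put $v\lhd v'$ if it contains $v$.

Fixed pairs are oriented correctly by (S2) and (Her). A node selected from the hull of a triangle is also selected from both incident edges, so no triangle is directed. Lemma 7 now gives a solution.

*Eventuality.* Fix $x$. Let $T$ be the triangle of all points $\langle x,\alpha,\beta\rangle\in W$, and let $a=\langle x,1,0\rangle$. By (S3), each boundary point of $T$ is beaten by a corner. By (S4), $a$ beats all other points of $T\cap W'$. So we can pick

$$w=\langle x,\alpha,\beta\rangle\in\gamma(T)\quad\text{with}\quad 0<\alpha<\tfrac12,$$

and $w$ beats $a$. We claim that $g(x,z)$ holds for $0\le z\le\alpha$. Put $v_p=(p,(x,z))$ and $v_q=(q,(x,z))$.

Consider $T'=\operatorname{conv}\{w,a,v_p\}$. Here $w$ beats $a$, and $a$ beats every other point of $T'\cap I_A$. So $\gamma(T')$ misses $I_A$. Pick $w'\in\gamma(T')$. It beats $v_p$, since $v_p\in I_A$.

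The point $w'$ lies on a segment $[w'',v_p]$ with $w''=\langle x,\alpha'',\beta''\rangle\in[w,a]$. We have $\alpha''\ge\alpha\ge z$, and $w'\notin I_A$ implies $\alpha''<\frac12$. So the midpoint of $w''$ and $v_p$ lies in $M_1$.

Finally, consider $T''=\operatorname{conv}\{w'',v_p,v_q\}$. Cut it along the segment joining the midpoints of the two sides at $v_p$. One piece lies in $I_p$ and the other in $I_q$. By Observation 1, $\gamma(T'')$ contains $v_p$ or $v_q$. Since $w'\in T''$ beats $v_p$, it contains $v_q$. Thus $v_q\lhd v_p$ by (Her), which means that $g(x,z)$ holds.

The solution is therefore eventual, and Lemma 6 applies. ∎

### 5.4 From Tilings to Operators

For the converse, we must define a selection on all covered polyhedra. The next lemma restricts what they can contain.

**Lemma 9 (covered sets).** *Let $P$ be convex and covered.*

*(a) Any two nodes of different types in $P$ are adjacent.*

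*(b) If $P$ contains $\langle x,\alpha,\beta\rangle\in W$ and a node $(t,u)$, then $t\in\{p,q\}$. If moreover $t=p$ and $\alpha<\frac12$, then $u=(x,z)$ with $z\le\alpha$.*

*(c) $P$ does not meet all three of $A$, $V_p$, and $V_q$.*

*Proof.* Each input was given as the hull of a set of generators with non-negative weights. So if a weight vanishes at a point of an input, it vanishes at all generators used for that point. Let $\eta$ be the second coordinate of $y_*$.

(a) Let $m$ be the midpoint of nodes of types $s\ne t$. It lies in some input.

Suppose $m\in S_r$. The weight $\lambda_r$ is largest throughout $S_r$, so we may assume $r=s$. The usable generators are the nodes of type $s$ and the midpoints of edges between types $s$ and $t$. Since $\lambda_t(m)=\frac12$, only midpoints are used. Adjacency of addresses is a convex relation, so the two nodes are adjacent.

If $m$ lies in an input from (S2), the two types are completely joined. It lies in no input from (S3) or (S4). If it lies in $I_p$ or $I_q$, then $\{s,t\}=\{p,q\}$, and the same weight argument gives $m\in M_2$.

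(b) The midpoint $m$ of the two points has $\lambda_*=\lambda_t=\frac12$. It can only lie in $I_A$, $I_p$, or $I_q$, so $t\in\{p,q\}$. Let $t=p$ and $\alpha<\frac12$. Then $m\notin I_A$, as $\eta\ge\lambda_*/2$ holds on $I_A$. The usable generators are $V_p\cup M_1$ for $I_p$, and $W\cup M_1$ for $I_q$. In both cases, the weights force $m\in M_1$.

(c) Otherwise, $P$ contains a point with $(\lambda_*,\lambda_p,\lambda_q)=(\frac12,\frac13,\frac16)$ and $\eta=\frac12$. Only $I_p$ and $I_q$ allow these three weights to be positive. On $I_p$, we have $\lambda_p\ge\frac12$. All generators of $I_q$ satisfy

$$\eta\le\lambda_*-\tfrac12(\lambda_p-\lambda_q).$$

The point violates both inequalities, so it is uncovered. ∎

**Proposition 10.** *If there is a recurring tiling, the specification is realizable.*

*Proof.* Take the solution from Lemma 6 and its uniform admissible orientation from Lemma 7. Call $\langle x,\alpha,\beta\rangle\in W$ *good* if

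$$0<\alpha<\tfrac12,\qquad 0<\beta<1-\alpha,\qquad g(x,z)\text{ holds for all }0\le z\le\alpha.$$

Fix an enumeration of the good points. Call a point *special* if it is good or lies in $A\cup B\cup C$. We need two preliminary facts.

First, a convex set that meets $A$, $B$, and $C$ contains a good point. For suitable $x_1,x_2,x_3$, it contains

$$\langle\alpha x_1+\beta x_2+(1-\alpha-\beta)x_3,\ \alpha,\ \beta\rangle$$

whenever $0<\alpha<\frac12$ and $0<\beta<1-\alpha$. If $x_1=x_2=x_3$, this point is good for small $\alpha$, because the solution is eventual. Otherwise, its first entry is a non-constant affine function of $(\alpha,\beta)$. It then takes a value not of the form $2^{-m}$, and the corresponding point is good.

Second, let $P$ be a covered convex set containing a node. By Lemma 9(a), its nodes of any two different types are completely joined. By uniformity, all edges between them run the same way. This gives a tournament without directed triangles on the types present in $P$. We call its first type the *leader* of $P$.

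For covered $P\in\mathcal D$, define $\gamma(P)$ by the first applicable case:

1. If $P$ contains a special point and meets $V_q$, select $P\cap V_q$.
2. If $P$ contains a good point, select the first one.
3. If $P$ contains a special point, it meets one or two of $A,B,C$. Intersect $P$ with the only or the preferred one, preferring $A$ to $B$, $B$ to $C$, and $C$ to $A$.
4. If $P$ contains a node, select $P\cap V_t$ for its leader $t$.
5. Otherwise, select $P$.

All selected sets are non-empty and definable.

*Condition (Her).* Let $Q\subseteq P$ meet $\gamma(P)$. Suppose $P$ falls under one of Cases 2–5. Then the earlier cases fail for $Q$ too, and $Q$ falls under the same case. In Cases 2–4, the same point, corner set, or leader is chosen. So (Her) holds.

If $P$ falls under Case 1, then $Q$ falls under Case 1 or Case 4. In the latter event, we must show that its leader is $q$. By Lemma 9(b), the only competitor is $p$. Suppose $(p,u)\in Q$. Then $(q,u)\in Q$ by Lemma 9(a). Take a special point $\langle x,\alpha,\beta\rangle\in P$. By Lemma 9(c) it is not in $A$, so it is good or has $\alpha=0$. By Lemma 9(b), $u=(x,z)$ with $z\le\alpha$. Hence $g(u)$ holds, by goodness or because $z=0$. So $(q,u)\lhd(p,u)$, as required.

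*The specified results.* The inputs in (S1), (S2), and (S5) fall under Case 4. The types present are $\{t\}$, $\{s,t\}$, and $\{p\}$, with leaders $t$, $s$, and $p$. The inputs in (S3) and (S4) miss $V_q$ and contain no good point, so Case 3 returns the required results. The input in (S6) falls under Case 1.

Lemma 4 completes the proof. ∎

Propositions 8 and 10 establish Theorem 5. We close this section with two consequences.

**Corollary 11.** *(a) For some $d$, there is a realizable separated specification in $\mathsf{Lin}_d$ that no hyperarithmetical AGM operator realizes. Nor does any realizing operator arise at $\mathcal K$ by minimizing a hyperarithmetical relation on $\mathbb Q^d$.*

*(b) Given a specification in $\mathsf{Lin}$ and bases $\Gamma,\Delta$, it is $\Pi^1_1$-complete to decide whether all realizing operators satisfy $\mathcal K\circ\Gamma\models\Delta$. So this consequence relation has no sound and complete recursively enumerable calculus.*

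*Proof.* (a) By Kleene's theorem on restricted quantification [19, 4D.3], an arithmetical condition preceded by "there is a hyperarithmetical function" defines a $\Pi^1_1$ set. If the first claim failed, realizability of separated specifications would thus be $\Pi^1_1$, contradicting Theorem 5. For the second claim, apply the construction of Lemma 1 to the minima of the relation, always taking the first defining base. The resulting operator is arithmetical in the relation.

(b) Membership follows as for Theorem 5. For $\Gamma=\emptyset$ and inconsistent $\Delta$, the consequence holds iff the specification is not realizable. ∎

## 6 Realizability in Horn Logic

Horn logic has finitely many worlds, so realizability is decidable. It is nevertheless intractable.

**Theorem 12.** *Realizability in $\mathsf{Horn}$ is in EXPSPACE. It is NEXPTIME-hard, even for separated specifications.*

By Lemma 2(b), a selection is determined by a binary relation on worlds. All such relations can be tried in exponential space, which gives the upper bound.

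For hardness, we use the following NEXPTIME-hard problem [5, Section 6.1]. Given tiles, compatibility relations, and a word of $n$ tiles, can the $2^n\times2^n$ torus be tiled so that its first row starts with that word?

### 6.1 From Tilings to Specifications

The tiling problem is a clause system of polynomial size over $X=\{0,1\}^{2n}$. Its clauses say that every cell has a tile, that neighbours are compatible, and that the initial word is present. Its maps are the identity, constants, and the two increments modulo $2^n$.

Call a non-empty relation on $X$ *simple* if it is defined by equations among bits and the constants $0,1$. The graph of each of our maps is a union of at most $n+1$ simple relations. For increments, split according to the number of trailing ones.

Number the literals $1,\dots,N$ so that complementary literals are consecutive, and regard them as *colours*. In this section we use the following types, each with an interval of permitted colours:

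- a *left* type for each predicate, permitting its two literals;
- a *left* type for each colour, its *blocker*, permitting only that colour;
- a *right* type for each clause, permitting all colours.

Nodes are again pairs $(t,u)$ with $u\in X$. For each literal $\ell_j$ of a clause, *link* the type of its predicate to the clause type, with colour $\ell_j$ and relation $\{(\pi_j(u),u):u\in X\}$. For each colour not occurring in the clause, link its blocker to the clause type, with that colour and relation $X\times X$. Two types have at most one link.

A colouring of the nodes by permitted colours is *proper* if no two nodes related by a link both have that link's colour.

**Lemma 13 (colourings).** *The clause system has a solution iff there is a proper colouring.*

*Proof.* Read the colour of a predicate node as the literal that is false there. The blockers force each clause node to take a literal of its clause. The other links say exactly that this literal is true. ∎

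We identify a world with its set of *false* atoms. The definable sets of Horn logic are then the union-closed families. We write an atom for the world consisting of that atom alone.

Take atoms $h_0,\dots,h_N$, called *pivots*. Give each type $t$ its own atoms $b_t,c_t,e_t$ and $2n$ address atoms. Let $e_t(u)$ consist of $e_t$ and the address atoms for the $1$-bits of $u$. Identify the node $(t,u)$ with the world $z_t(u)=e_t(u)\cup\{b_t,c_t\}$. Let $E_t$ and $Z_t$ be the families of all $e_t(u)$ and of all $z_t(u)$.

If $t$ permits the interval $[i,j]$, put $(h_t^+,h_t^-)=(h_{i-1},h_j)$ when $t$ is left, and $(h_t^+,h_t^-)=(h_j,h_{i-1})$ when $t$ is right. For an atom $a$ and a family $Y$, put

$$a+Y=\{a\}\cup\{y\cup a:y\in Y\},\qquad [a,Y]=Y\cup(a+Y).$$

The base $\mathcal K$ defines the empty world, which is uncovered. The specification consists of:

- **(H1)** $[b_t,E_t]\mapsto E_t$, $\ [b_t,\{c_t\}]\mapsto\{b_t\}$, and $[c_t,E_t]\mapsto\{c_t\}$, for each $t$;
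- **(H2)** $[h_t^+,\{b_t\}]\mapsto\{b_t\}$ and $[h_t^-,Z_t]\mapsto\{h_t^-\}$, for each $t$;
- **(H3)** $h+Z_t\mapsto\{h\}$, for each $t$ and each pivot $h$;
- **(H4)** $[h,\{z_s(u)\cup z_t(v):(u,v)\in\rho\}]\mapsto\{h\}$, for each link from $s$ to $t$ of colour $\ell$, each simple piece $\rho$ of its relation, and $h\in\{h_{\ell-1},h_\ell\}$.

This specification is separated. To see that it can be written down in polynomial time, note that each family $Y$ used here is described by mandatory atoms, forbidden atoms, and equivalences between atoms. The members of $[a,Y]$ are the non-empty worlds that respect the equivalences, avoid the forbidden atoms other than $a$, and contain all mandatory atoms if they contain any atom other than $a$. These conditions are polynomially many Horn clauses. For $a+Y$, add that $a$ is present.

### 6.2 From Operators to Colourings

**Proposition 14.** *If the specification is realizable, there is a proper colouring.*

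*Proof.* Fix a fitting selection. By Lemma 2(b), if all but one of the worlds of a definable set are beaten by worlds of that set, the remaining world beats all the others.

Let $z=z_t(u)$. In the union closure of $\{e_t(u),b_t,c_t\}$, all six worlds other than $z$ are beaten by (H1). So $z$ beats $b_t$. In the closure of $\{z,b_t,h_t^+\}$, all worlds other than $z$ are then beaten, using (H2) and (H3). So $z$ beats $h_t^+$. By (H2), $h_t^-$ beats $z$.

For any pivot $h$, the set selected from $\{z,h,z\cup h\}$ is union-closed, and it omits $z\cup h$ by (H3). So one of $z$ and $h$ beats the other.

Now walk along the pivots from $h_t^+$ to $h_t^-$. If $z$ is left, we find a permitted $\ell$ such that $z$ beats $h_{\ell-1}$ and is beaten by $h_\ell$. If $z$ is right, we find one such that $z$ beats $h_\ell$ and is beaten by $h_{\ell-1}$. Colour $z$ with such an $\ell$.

Suppose a left node $z$ and a right node $z'$ are related by a link, and both have its colour $\ell$. In the closure of $\{z,z',h_{\ell-1}\}$, the pivot beats $z'$ and, by (H3) and (H4), all four unions. Since $z$ beats the pivot, $z$ beats $z'$. The same argument with $h_\ell$ shows that $z'$ beats $z$. This contradicts Lemma 2(b). ∎

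### 6.3 From Colourings to Operators

**Proposition 15.** *If there is a proper colouring, the specification is realizable.*

*Proof.* The *items* are the families $E_t$ and, as singletons, the pivots, the worlds $b_t,c_t$, and the nodes. They are definable and pairwise disjoint. We define an asymmetric relation of *dominance* between items.

- Each node of type $t$ dominates $E_t$, $b_t$, and $c_t$. Further, $E_t$ dominates $b_t$, $b_t$ dominates $c_t$ and $h_t^+$, and $c_t$ dominates $E_t$.
- A node of colour $\ell$ dominates $h_0,\dots,h_{\ell-1}$ if it is left, and $h_\ell,\dots,h_N$ if it is right. The other pivots dominate it.
- The nodes of each type are linearly ordered by dominance, with those that dominate more pivots coming first.
- For two types linked with colour $\ell$, the *score* of a node is the number of pivots among $h_{\ell-1},h_\ell$ that it dominates. Between nodes of the two types, the higher score dominates, and the left node wins ties.

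In particular, a node of type $t$ dominates $h_t^+$ and is dominated by $h_t^-$. We claim that if a covered $P\in\mathcal D$ meets an item, then one of the items it meets dominates the others.

Inspection of (H1)–(H4) gives three facts about a covered world. It contains at most one pivot. If it contains a pivot and atoms of exactly one type $t$, it is a node joined with that pivot, or $b_t\cup h_t^+$. If it contains atoms of several types, it is the union of two nodes related by a link, possibly joined with one of that link's two pivots.

*Items of at most one type.* Suppose $P$ contains no pivot. Then its first node dominates, if it has a node. Otherwise, union closure lets it meet at most two of $E_t,b_t,c_t$, and one of these dominates.

Suppose $P$ contains a pivot $h$. Its other items are nodes and possibly $b_t$, the latter only if $h=h_t^+$. If some node in $P$ dominates $h$, the first node dominates all items. If not, then either $h$ dominates all items, or the only items are $b_t$ and $h$, and $b_t$ dominates.

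*Items of several types.* By union closure, exactly two types occur, and they are linked with some colour $\ell$. The items are nodes and at most one pivot $h\in\{h_{\ell-1},h_\ell\}$. Every left node in $P$ is related to every right node in $P$. Dominance orders the nodes linearly: by score, then by side, then by the order within their type.

The nodes of score $1$ are those of colour $\ell$. By properness, those in $P$ all lie on one side, so they compare with $h$ in the same way. The nodes dominating $h$ therefore form an initial segment. Thus either the first node or $h$ dominates all other items. This proves the claim.

Let $\gamma(P)$ be the intersection of $P$ with its dominant item, or $P$ itself if it meets no item. A dominant item stays dominant in every subset that meets it, so (Her) holds. In each input, the dominant item is the specified result. Lemma 4 applies. ∎

Theorem 12 follows from Lemma 13 and Propositions 14 and 15.

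## 7 Realizability in Other Logics

Our lower bounds carry over to logics that project onto the two considered so far.

**Lemma 16 (transfer).** *Let $\pi:\Omega'\to\Omega$ be a surjection between the worlds of two logics, under which images and preimages of non-empty definable sets are definable. Then a specification is realizable iff its preimage is.*

*Proof.* Given a fitting $\gamma$, put $\gamma'(P)=P\cap\pi^{-1}\gamma(\pi P)$. If $Q\subseteq P$ meets $\gamma'(P)$, then $\gamma(\pi Q)=\pi Q\cap\gamma(\pi P)$, so $\gamma'(Q)=Q\cap\gamma'(P)$.

Given a fitting $\gamma'$, put $\gamma(P)=\pi\gamma'(\pi^{-1}P)$. If $Q\subseteq P$ meets $\gamma(P)$, apply (Her) to $\pi^{-1}Q\subseteq\pi^{-1}P$ and take images. In both directions, the new selection fits by surjectivity. ∎

**Corollary 17.** *(a) Realizability is $\Sigma^1_1$-complete for the probabilistic logic with sentences $\sum_i a_i\Pr(\varphi_i)\le b$, where the $\varphi_i$ are propositional, and coefficients and distributions are rational.*

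*(b) Realizability is NEXPTIME-hard for the description logic $\mathcal{EL}_\bot$ with nominals.*

*Proof.* (a) Membership follows as before. The proof of Theorem 5 is unchanged if $\Omega$ is restricted to the unit cube, which contains the origin and all inputs. Map each distribution over $d$ atoms to its vector of marginals. This is a linear surjection onto the cube, so Lemma 16 applies.

(b) Take a concept name for each atom, and map an interpretation to the valuation at a fixed individual $o$. The preimage of a Horn clause is defined by $\{o\}\sqcap A_1\sqcap\dots\sqcap A_k\sqsubseteq A_0$, where $A_0$ may be $\bot$. The models of a base are closed under direct products, so their image is Horn-definable. ∎

The absence of disjunction does not by itself cause hardness. Our constructions need sets that are covered jointly by several inputs, and some logics have none. Call a logic *prime* if, for each $P\in\mathcal D$ and any finitely many definable sets none of which contains $P$, some $Q\in\mathcal D$ with $Q\subseteq P$ misses them all.

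**Proposition 18.** *In a prime logic, a specification is realizable iff, for all $0\le i,j\le n$, the sets $R_i\cap I_j$ and $R_j\cap I_i$ are equal whenever both are non-empty.*

*Proof.* Necessity is Lemma 2(a). For sufficiency, well-order $\mathcal D$ and put $J(P)=\{i:P\subseteq I_i\}$.

If $P$ meets $R_i$ for some $i\in J(P)$, put $\gamma(P)=P\cap R_i$. By assumption, this does not depend on the choice of $i$. It gives $\gamma(I_i)=R_i$, and (Her) holds for such $P$.

Otherwise, put $\gamma(P)=P\cap F$, where $F$ is the first member of $\mathcal D$ that meets $P$ and misses all $I_j$ with $j\notin J(P)$. It exists by primeness. If $Q\subseteq P$ meets $F$, then $J(Q)=J(P)$. So $Q$ also falls under this case, with the same $F$. ∎

**Corollary 19.** *Realizability is decidable in polynomial time for rational linear equations, and for $\mathcal{EL}_\bot$ knowledge bases with infinitely many concept and individual names.*

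*Proof.* Consistency and entailment take polynomial time in both logics (see [4] for $\mathcal{EL}_\bot$), so it suffices to show primeness. For equations, an affine space over $\mathbb Q$ is not a finite union of proper affine subspaces, and points are definable.

For $\mathcal{EL}_\bot$, take a consistent base and finitely many axioms it does not entail, with one countermodel each. Form the direct product of a model of the base with the countermodels of the assertions. Add the countermodels of the inclusions as disjoint components. The result is a model of the base that violates all the axioms.

Now extend the base, using fresh names for each axiom:

- against $C(a)$, add $N(a)$ and $N\sqcap C\sqsubseteq\bot$;
- against $C\sqsubseteq D$, add $C(o)$, $N(o)$, and $N\sqcap D\sqsubseteq\bot$;
- against $r(a,b)$, add $N(a)$, $N'(b)$, and $N\sqcap\exists r.N'\sqsubseteq\bot$.

The extended base contradicts each axiom. It holds in our model once the fresh names are interpreted by witnesses of the violations. ∎

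## 8 Related Work

Closest in setting are the results of Falakh et al. Their report [11] is corrected and extended in [12], which uses critical loops to characterize the logics in which all AGM operators are total preorder representable. Caradonna [7] answers the analogous question for choice domains. These results determine when cyclic behaviour is possible. They do not determine which cyclic data extend to an operator. Yaggie and Turán [21] show that preorder-based Horn revision has no finite characterization by postulates of a certain universal form. On separated specifications, our results point the other way: the preorder-based class is easy to test, while the class given by six postulates is hard.

Work on the complexity of revision has largely concerned particular operators, as in Eiter and Gottlob [10]. Liberatore [18] reconstructs a preorder from a history of iterated revisions, and Cantone et al. [6] study extensions of partial choice functions to all subsets of a set. Disjunction is available in both settings.

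Closest in spirit are two results on contraction in linear temporal logic. Klumpp and Ribeiro [17] show that uncomputable AGM contractions exist. Gaißer et al. [13] show that it is undecidable whether a preference relation given by an automaton has maxima in all non-empty definable sets. The first result concerns the whole class of operators, and the second tests one given relation. In Theorem 5 and Corollary 11, the data are finitely many revisions, any operator may be chosen, and still no computable choice need exist. By Proposition 3, this cannot happen for revision in linear temporal logic, which is decidable and disjunctive.

In revealed preference theory, Aguiar et al. [1] rationalize finite demand data satisfying the weak generalized axiom by possibly non-transitive preferences. The induced demand may be empty on unobserved budgets, which is what (G3) forbids here. Through Lemma 1, Theorem 5 says that Arrow's choice axiom has no effective test on finite data when non-empty polyhedral choices are required from all non-empty rational polyhedra.

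## 9 Conclusion

We studied whether finitely many revisions extend to an AGM operator. The problem takes polynomial time for linear equations, is $\Sigma^1_1$-complete for linear inequalities, and drops to $\mathrm P^{\mathrm{NP}}$ when disjunction is added. It is NEXPTIME-hard for Horn logic. The non-transitive relations that represent AGM revision in general logics therefore cannot always be chosen computable, even to match finitely many revisions in a tractable logic.

Several questions remain open. Our bounds for Horn logic leave a gap between NEXPTIME and EXPSPACE. We do not know the least dimension for which Corollary 11(a) holds. Finally, it would be useful to settle realizability for expressive description logics such as $\mathcal{ALC}$.
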